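# The Minimax Price of a Sparse Output in Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang et al. proposed a sparse online-to-batch conversion for smooth, $G$-Lipschitz, $\lambda$-strongly convex losses. Its high probability bound is roughly $\mathcal O(\log(\log(T)/\delta)/\lambda T)$, but the sparsity of its output is not guaranteed. We give a conversion whose output has no more nonzero entries than the optimal solution, whose sparsity $s$ is unknown. It needs no smoothness, margin or signal strength condition, and its error does not depend on the dimension. For $\ell_1$ regularization on a ball, condition number $\kappa\in[2,\infty]$ and fixed confidence, the error is of order
$$\frac{G^2}{\lambda T}\Big(1+\min\{\kappa,\sqrt T\}\min\{1,s/T\}\Big),$$
and we prove a matching lower bound for all algorithms. We also determine the minimax rate for arbitrary convex domains and regularizers. The conversion does not run in polynomial time, and no method with the same guarantee does unless NP = RP.

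**Index Terms**—Sparse learning, stochastic composite optimization, online-to-batch conversion, minimax rates

## 1 Introduction

Stochastic Composite Optimization (SCO) uses $T$ independent examples to solve
$$\min_{w\in\mathcal W}\ \phi(w)=F(w)+\Psi(w),\qquad F(w)=\mathrm E_z f(w,z).\tag{1}$$
The regularizer $\Psi$ is often chosen to make the minimizer $w_*$ sparse, and one would like the learned solution to be sparse too.

Zhang et al. [1] first compute an approximate solution and then apply one composite gradient step with the full regularizer. For smooth, Lipschitz, strongly convex losses, their Theorem 1 bounds the error, with probability $1-2\delta$, by
$$\mathcal O\Big(\frac{G^2\log(\log(T)/\delta)}{\lambda T}+\frac{G^2\log^2(1/\delta)}{T}\Big).$$
They leave nonsmooth losses open.

That theorem does not bound the number of nonzero entries, which can be large. On the unit ball of $\mathbb R^d$, take $\beta=d^{-1/2}$, $\Psi=\beta\|\cdot\|_1$ and $f(w,X)=\frac12\|w\|^2-\langle X+\beta\mathbf 1,w\rangle$, with $X$ uniform on $\{\pm\beta\}^d$. Then $w_*=0$. With $L=1$, their conversion returns the positive part of a sample mean of $X$. This has about $d/2$ nonzero entries however large $T$ is.

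We determine the accuracy attainable under the requirement $\|\widetilde w\|_0\le\|w_*\|_0$.

- Theorem 1 meets this requirement with a dimension-free bound, for any convex $\mathcal W$ and $\Psi$, with or without smoothness.
- Corollary 1 always attains error $\mathcal O(G^2\log(1/\delta)/\lambda T)$. It also meets the requirement once $T\gtrsim\kappa s\log(1/\delta)$. For $\ell_1$ regularization on a centered ball or box, $T\gtrsim s^2\log(1/\delta)$ suffices even for nonsmooth losses.
- Theorem 2 shows that, at fixed confidence, Theorem 1 is tight up to constants. This remains so if the output may have a constant multiple of $s$ nonzero entries.

The main new step is a list estimate of $w_*$. In the worst case, a single estimate has error of order $G/(\lambda\sqrt T)$. For $s\le T$ we build a list, of size independent of $d$, that contains a point within $\mathcal O(G\sqrt s/(\lambda T))$ of $w_*$.

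## 2 Related Work

### 2.1 Stochastic Optimization and Stochastic Composite Optimization

The high probability bounds of [2], [3] contain a $\log\log T$ term. Harvey et al. [4] removed it for suffix averaging, and Jain et al. [5] did so for a last iterate. Liu and Zhou [6] analyze last iterates for composite objectives. The rate $\log(1/\delta)/\lambda T$ alone is therefore known. These results do not bound the sparsity of the output.

Empirical risk minimization can overfit in high dimension [7], [8]. Our lower bounds adapt the random coordinate subsets of [7] and the random subsets of a code of [8]. Carmon et al. [9] bound the sample complexity of empirical risk minimization by $\widetilde{\mathcal O}(d/\epsilon+1/\epsilon^2)$. We borrow their idea of applying one-sided concentration to the nonnegative Bregman remainder at $w_*$.

### 2.2 Sparse Learning

Dual averaging identifies the support under smoothness and nondegeneracy [10]. Multistage methods attain rates of order $s\log d/T$ under coordinatewise gradient bounds [11], [12], a normalization different from ours. The fast rates for $\ell_0$-constrained estimation and hard thresholding in [13], [14] also carry the sparsity and $\log d$ in their leading term.

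Greedy and thresholding methods compete with $s$-sparse vectors by using order $\kappa^2s$ or $\kappa s$ coordinates [15], [16], [17]. Lin et al. [18] give conditional hardness for improving the latter. To our knowledge, no earlier work determines the dimension-free minimax rate for outputs as sparse as $w_*$.

Our lists enumerate the possible corrections to an online algorithm, a device used for classification by Ben-David et al. [19].

## 3 Preliminary and Notation

**Definitions.** The norm $\|\cdot\|$ is Euclidean, and $\|w\|_0$ counts nonzero entries. Put $\mathcal E(w)=\phi(w)-\phi(w_*)$ and $s=\max\{1,\|w_*\|_0\}$. The letter $C$ denotes absolute constants. All selections are taken measurable.

**Notations and Assumptions.** The set $\mathcal W\subseteq\mathbb R^d$ is nonempty, closed and convex. The functions $\Psi$, $f(\cdot,z)$ and $F$ are finite and convex on $\mathbb R^d$. Every subgradient $g(w,z)$ of $f(\cdot,z)$ at a point of $\mathcal W$ has norm at most $G$, and $F$ is $\lambda$-strongly convex on $\mathcal W$. Consequently,
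$$\operatorname{diam}\mathcal W\le 2G/\lambda,\qquad \mathcal E(w)\ge\tfrac\lambda2\|w-w_*\|^2\quad(w\in\mathcal W).\tag{2}$$

Two further conditions are optional.

- **(S)** Each $f(\cdot,z)$ is $L$-smooth on $\mathbb R^d$. We put $\kappa=L/\lambda$. Without (S), we set $L=\kappa=\infty$.
- **(M)** If $w\in\mathcal W$ and each $w'_j$ lies between $0$ and $w_j$, then $w'\in\mathcal W$ and $\Psi(w')\le\Psi(w)$.

Condition (M) holds for the $\ell_1$, elastic net and group lasso penalties on centered $\ell_q$ balls and boxes.

**Goal.** We seek $\widetilde w\in\mathcal W$ with $\|\widetilde w\|_0\le\|w_*\|_0$ and small $\mathcal E(\widetilde w)$. The learner knows $G,\lambda,L$ but not $s$. It may evaluate the loss of an example at any number of points.

## 4 A List-Based Scheme for Sparse Learning

Fix $\delta\in(0,1/2)$ and a sufficiently large absolute constant $C_0$. Set
$$\ell=\lceil\log(7/\delta)\rceil,\quad n=\Big\lfloor\frac{T}{C_0\ell}\Big\rfloor,\quad r=\frac{G}{\lambda\sqrt n},\quad\varepsilon=\frac{G^2}{\lambda n}.$$
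Thus $Gr=\varepsilon\sqrt n$ and $Lr^2=\kappa\varepsilon$. For an integer $\sigma\ge1$, let $p_\sigma=\min\{1,\sigma/n\}$ and define the *price*
$$\Pi_\sigma=\begin{cases}p_\sigma\min\{\kappa,\sqrt n\}&\text{under (M)},\\ \min\{\kappa p_\sigma,\sqrt{np_\sigma}\}&\text{in general.}\end{cases}\tag{3}$$
Both expressions are nondecreasing in $\sigma$. The first never exceeds the second, and they agree when $\kappa\le\sqrt n$.

**Algorithm 1. Sparse Learning Based on Candidate Lists**

1. Split the examples into three disjoint parts, each of size $\mathcal O(n\ell)$.
2. From part one, compute an approximate solution $\bar w$ (Section 4.1).
3. From $\bar w$ and part two, build sets $\mathcal A_\sigma$ of $\sigma$-sparse points of $\mathcal W$, for $\sigma=1,\dots,d$ (Section 4.3).
4. Let $\hat\phi$ be the empirical objective on $n\ell$ examples from part three. A candidate $w\in\mathcal A_\sigma$ *passes* if $\hat\phi(w)\le\hat\phi(\bar w)+50\varepsilon(1+\Pi_\sigma)$.
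5. Find the smallest $\sigma$ with a passing candidate, and return a sparsest such candidate as $\widetilde w$. If there is none, return $\bar w$.

**Theorem 1.** *Let $T\ge C_0\ell$. With probability at least $1-\delta$, Algorithm 1 returns $\widetilde w\in\mathcal W$ with*
$$\|\widetilde w\|_0\le\|w_*\|_0\qquad\text{and}\qquad\mathcal E(\widetilde w)\le C\,\frac{G^2\log(1/\delta)}{\lambda T}\,(1+\Pi_s).$$

**Corollary 1.** *Let $T\ge C_0\ell$, and restrict step 5 to those $\sigma$ with $\Pi_\sigma\le1$. With probability at least $1-\delta$,*
$$\mathcal E(\widetilde w)\le C\,\frac{G^2\log(1/\delta)}{\lambda T}.$$
*On the same event, $\|\widetilde w\|_0\le\|w_*\|_0$ if $n\ge\kappa s$, or if (M) holds and $n\ge s^2$.*

Both are proved in Section 4.4.

### 4.1 The Approximate Solution

The following version of the constraint reduction in [20] handles $\Psi$ and the domain together. For a nonempty compact convex $V\subseteq\mathcal W$, let
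$$H(x)=\min_{w\in V}\{\Psi(w)+G\|x-w\|\},$$
with minimizer $\pi(x)$. The function $H$ is convex and $G$-Lipschitz on $\mathbb R^d$. Choose $H'(x)\in\partial H(x)$ and put $v(x,z)=g(\pi(x),z)+H'(x)$.

**Lemma 1.** *We have $\|v(x,z)\|\le2G$, and for every $u\in V$,*
$$\langle v(x,z),x-u\rangle\ge f(\pi(x),z)+\Psi(\pi(x))-f(u,z)-\Psi(u).$$

*Proof.* The norm bound is immediate. Write $\pi=\pi(x)$. Since $H(u)\le\Psi(u)$,
$$\langle H'(x),x-u\rangle\ge\Psi(\pi)+G\|x-\pi\|-\Psi(u).$$
Also $\langle g(\pi,z),x-u\rangle\ge f(\pi,z)-f(u,z)-G\|x-\pi\|$. Add the two inequalities. □

Phase one is the epoch method of [2]. We include its analysis to cover arbitrary $\Psi$.

**Lemma 2.** *From $\mathcal O(n\ell)$ examples one can compute $\bar w\in\mathcal W$ such that, with probability at least $1-e^{-\ell}$, $\mathcal E(\bar w)\le\varepsilon/2$ and hence $\|\bar w-w_*\|\le r$.*

*Proof.* Let $r_i=2^{1-i}G/\lambda$, and let $I$ be least with $4^I\ge4n$. Take $y_0\in\arg\min_{\mathcal W}\Psi$. By (2), $\mathcal E(y_0)\le2G^2/\lambda=\lambda r_0^2/2$.

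In epoch $i<I$, let $V=\{w\in\mathcal W:\|w-y_i\|\le r_i\}$, $\tau=\ell+I-i$ and $N=400\cdot4^i\tau$. Starting at $x_1=y_i$, take $N$ steps $x_{t+1}=x_t-\eta v(x_t,z_t)$ with $\eta=r_i/(2G\sqrt N)$. Let $y_{i+1}$ be the average of the $\pi(x_t)$.

Suppose $\mathcal E(y_i)\le\lambda r_i^2/2$, so that $w_*\in V$. Telescoping $\|x_t-w_*\|^2$ gives $\sum_t\langle v(x_t,z_t),x_t-w_*\rangle\le2Gr_i\sqrt N$. Moreover, $|f(\pi(x_t),z_t)-f(w_*,z_t)|\le2Gr_i$. By Lemma 1, convexity and the Azuma–Hoeffding inequality, with probability at least $1-e^{-\tau}$,
$$\mathcal E(y_{i+1})\le 2Gr_i(1+\sqrt{2\tau})/\sqrt N\le\lambda r_{i+1}^2/2.$$
Return $\bar w=y_I$. The failure probabilities sum to at most $e^{-\ell}$, and the epoch lengths sum to $\mathcal O(n\ell)$. □

### 4.2 Refinement Based on Advice

We use two routines. Each receives a point $y$, a radius $R$ and integers $\sigma,K\ge1$. The input is *valid* if $\sigma\ge s$ and $\|y-w_*\|\le R$.

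Let $c$ keep the $\sigma$ entries of $y$ that are largest in absolute value, and be zero elsewhere. Put $u=w_*-c$. Let $[\cdot]$ round each entry toward zero to a multiple of $\gamma=R/(K\sqrt\sigma)$.

All coordinates start *closed*. A routine may *open* a coordinate $j$ once, and is then told a number $a_j$. Simultaneous openings are ordered by index. In the *truthful run*, $a_j=[w_{*j}]$.

The learner cannot perform the truthful run, so it tries all plausible answers. Put $Q=92\sigma K^3$. A *script* is a vector $b\in\mathbb Z^Q$ with $\|b\|_0\le2\sigma$ and $\|b\|_1\le5K\sigma$. Under script $b$, the $i$-th opened coordinate $j$ receives $a_j=[c_j]+\gamma b_i$. A scripted run is discarded if it opens more than $Q$ coordinates. Scripts are indexed by order of opening, so their number does not depend on $d$.

**Lemma 3.** *There are at most $(2400K^4)^{2\sigma}$ scripts. For a valid input,*
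$$\|u\|\le2R,\qquad\|u\|_1\le3R\sqrt\sigma,\qquad\|[w_*]-w_*\|\le R/K,\tag{4}$$
*and a truthful run with at most $Q$ openings coincides with some scripted run on the same examples.*

*Proof.* Choosing positions, signs and magnitudes bounds the number of scripts by
$$\binom Q{2\sigma}2^{2\sigma}\binom{5K\sigma+2\sigma}{2\sigma}\le(46eK^3\cdot2\cdot3.5eK)^{2\sigma}\le(2400K^4)^{2\sigma}.$$
Since $c$ is a best $\sigma$-sparse approximation of $y$, we have $\|c-y\|\le\|w_*-y\|\le R$. Together with $\|u\|_0\le2\sigma$ and $\|w_*\|_0\le\sigma$, this gives (4).

The integer vector $([w_*]-[c])/\gamma$ has at most $2\sigma$ nonzero entries. Its $\ell_1$ norm is at most $\|u\|_1/\gamma+2\sigma\le5K\sigma$. List its entries in the order in which the truthful run opens them, and pad with zeros. This is the required script. □

The first routine uses $\pi$ and $v$ with $V=\mathcal W$.

**Algorithm 2. Guided SGD on $N$ Examples**

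1. Set $x_1=c$, $\eta=R/(KG\sqrt N)$ and $\theta=R/(K^2\sqrt\sigma)$.
2. For $t=1,\dots,N$, compute $x'=x_t-\eta v(x_t,z_t)$. Open each closed $j$ with $|x'_j-c_j|>\theta$, and replace that $x'_j$ by $a_j$. Call the result $x_{t+1}$.
3. Return $\hat w=\frac1N\sum_{t\le N}\pi(x_t)$.

**Lemma 4.** *Suppose the input is valid, $N\ge\sigma$, and*
$$\frac1{K\sqrt N}+\frac{\sqrt\sigma}N\le\frac{\lambda R}{192G}.\tag{5}$$
*With probability at least $1/2$, some script makes Algorithm 2 return $\hat w$ with $\|\hat w-w_*\|\le R/2$.*

*Proof.* Consider the truthful run, with no limit on openings, and let $J$ be the set it opens. For $j\in J$, let $\Delta_j=x'_j-c_j$ just before the replacement. For $j\notin J$, let $\Delta_j=x_{N+1,j}-c_j$. Then
$$\|\Delta\|_\infty\le\theta+2\eta G,\qquad\|\Delta\|^2\ge\theta^2|J|.$$

Replacing coordinate $j$ changes the squared distance to $w_*$ by $(a_j-w_{*j})^2-(\Delta_j-u_j)^2$. The final squared distance is at least $\sum_{j\notin J}(\Delta_j-u_j)^2$. Write $S=\sum_t\langle v(x_t,z_t),x_t-w_*\rangle$. Telescoping and (4) give
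$$2\eta S\le\|u\|^2-\|\Delta-u\|^2+4\eta^2G^2N+\frac{R^2}{K^2}=2\langle\Delta,u\rangle-\|\Delta\|^2+\frac{5R^2}{K^2}.$$
Using $\langle\Delta,u\rangle\le3R\sqrt\sigma(\theta+2\eta G)$, we obtain
$$2\eta S+\theta^2|J|\le\frac{R^2}{K^2}\Big(11+12K\sqrt{\sigma/N}\Big).$$

In the truthful run, $x_t$ is independent of $z_t$. Lemma 1 and convexity therefore give $\mathrm ES\ge N\,\mathrm E\,\mathcal E(\hat w)\ge0$. It follows that
$$\mathrm E\,\mathcal E(\hat w)\le6GR\Big(\frac1{K\sqrt N}+\frac{\sqrt\sigma}N\Big)\le\frac{\lambda R^2}{32},\qquad\mathrm E|J|\le23\sigma K^3=\frac Q4.$$
By Markov's inequality, both $\mathcal E(\hat w)\le\lambda R^2/8$ and $|J|\le Q$ hold with probability at least $1/2$. Apply (2) and Lemma 3. □

The second routine is used only under (M).

**Algorithm 3. Guided Sparse Completion on $n$ Examples**

1. Open the $\sigma$ coordinates kept in $c$.
2. For $t=1,\dots,n$, let $w_{t,j}=a_j$ for open $j$ and $w_{t,j}=0$ otherwise. Compute $g_t=g(w_t,z_t)$. Then open each closed $j$ with $\sum_{i\le t}|g_{i,j}|>G\sqrt\sigma$.
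3. Return $\hat w=\frac1n\sum_tw_t$.

**Lemma 5.** *Suppose (M) holds, the input is valid and $K\ge n/\sigma$. With probability at least $1/2$, some script makes Algorithm 3 return $\hat w\in\mathcal W$ with*
$$\operatorname{supp}\hat w\subseteq\operatorname{supp}w_*,\qquad\|\hat w-w_*\|\le3R,\qquad\mathcal E(\hat w)\le14GRp_\sigma.$$

*Proof.* In the truthful run, each $w_{t,j}$ lies between $0$ and $w_{*j}$. Hence $w_t\in\mathcal W$, $\Psi(w_t)\le\Psi(w_*)$ and $\operatorname{supp}w_t\subseteq\operatorname{supp}w_*$. On closed coordinates $w_{*j}=u_j$, so (4) gives $\|w_t-w_*\|\le3R$. These properties pass to $\hat w$.

The vector $(\sum_t|g_{t,j}|)_j$ has norm at most $nG$. So at most $\sigma+n^2/\sigma\le Q$ coordinates are opened.

In $\sum_t\langle g_t,w_t-w_*\rangle$, the open coordinates contribute at most $GR/K$ per step. Coordinate $j$ contributes at most $(G\sqrt\sigma+G)|u_j|$ in total while it is closed. By (4), the sum is at most $nGR/K+6GR\sigma\le7GR\sigma$. It is also at most $3GRn$.

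Since $w_t$ is independent of $z_t$ and $\Psi(w_t)\le\Psi(w_*)$, convexity gives $\mathrm E\,\mathcal E(\hat w)\le7GRp_\sigma$. Apply Markov's inequality and Lemma 3. □

### 4.3 Candidates Based on a Refinement Tree

Fix $\sigma$, and let $m\ge0$ be least with $4^m\sigma\ge n$. For $k\le m$, put
$$R_k=2^{-k}r,\qquad K_k=4^k,\qquad\ell_k=2\big(\ell+\min\{k+1,m-k\}\big).$$
Note that $R_m\le r\sqrt{p_\sigma}$. For $k<m$, put $N_k=\lceil384^2n(4^{-k}+2^{k-m})\rceil$.

We grow a tree with root $\bar w$. At depth $k<m$, take $\ell_k$ fresh batches of $N_k$ examples, shared by all nodes of that depth. For each such node $y$, run Algorithm 2 with input $(y,R_k,\sigma,K_k)$ on every batch and under every script. The *children* of $y$ are the outputs that lie in $\mathcal W$ within distance $4R_k$ of $y$.

The construction ends in one of two ways.

- **Case I: (M) holds and $\kappa>\sqrt n$.** Grow one more level by the same rule, using Algorithm 3 on $\ell_m$ fresh batches of $n$ examples. The nodes of depth $m+1$ are *terminal*, and $\mathcal A_\sigma$ consists of the $\sigma$-sparse ones.
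- **Case II: otherwise.** The nodes of depth $m$ are *terminal*. The set $\mathcal A_\sigma$ consists of all $\sigma$-sparse points of $\mathcal W$ within $R_m$ of a terminal node.

We have $\Pi_\sigma=p_\sigma\sqrt n$ in Case I and $\Pi_\sigma=\min\{\kappa p_\sigma,\sqrt{np_\sigma}\}$ in Case II. Trees for different $\sigma$ reuse the same examples.

**Lemma 6.** *Each tree uses $\mathcal O(n\ell)$ examples and has at most $\exp(C\sigma\ell(k+1)^2)$ nodes of depth $k$. If $\|\bar w-w_*\|\le r$, then with probability at least $1-2e^{-\ell}$ the set $\mathcal A_s$ contains a point $w^\circ$ with*
$$\operatorname{supp}w^\circ\subseteq\operatorname{supp}w_*,\qquad\mathcal E(w^\circ)\le14\varepsilon\Pi_s.$$

*Proof.* For $k<m$ we have $n4^{-k}>\sigma$. Hence $N_k\ge\sigma$, and the ceiling at most doubles $N_k$. Therefore
$$\sum_{k<m}\ell_kN_k\le Cn\sum_{k<m}\big[(\ell+k+1)4^{-k}+(\ell+m-k)2^{k-m}\big]\le Cn\ell.$$
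Case I adds $2n\ell$ examples. A node of depth $i$ has at most $\ell_i(2400K_i^4)^{2\sigma}\le\exp(C\sigma\ell(i+1))$ children, which gives the node count.

Now let $\sigma=s$. For $k<m$ we have $\sqrt\sigma\le2^{1-m}\sqrt n$. So each of $1/(K_k\sqrt{N_k})$ and $\sqrt\sigma/N_k$ is at most $2^{-k}/(384\sqrt n)=\lambda R_k/(384G)$, and (5) holds.

Condition on the earlier batches, and suppose some node of depth $k$ is within $R_k$ of $w_*$. Fix one such node. By Lemma 4, except with probability $2^{-\ell_k}$, one of its outputs is within $R_{k+1}$ of $w_*$. That output is retained as a child. By induction, some node of depth $m$ is within $R_m$ of $w_*$.

In Case II, take $w^\circ=w_*$. In Case I, Lemma 5 applies because $K_m\ge n/\sigma$. Except with probability $2^{-\ell_m}$, it gives a retained child $w^\circ$ with the required support and $\mathcal E(w^\circ)\le14Grp_s=14\varepsilon\Pi_s$. Finally, $\sum_{k\le m}2^{-\ell_k}\le2e^{-\ell}$. □

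### 4.4 Selection of the Sparse Solution

For finite convex integrands, every element of $\partial F(w_*)$ is the mean of a measurable selection from $\partial f(w_*,z)$ [21]. By optimality of $w_*$, we can thus choose $g_*(z)\in\partial f(w_*,z)$ with
$$\Gamma(w):=\langle\mathrm Eg_*,w-w_*\rangle+\Psi(w)-\Psi(w_*)\ge0\qquad(w\in\mathcal W).$$
As in [9], define
$$D(w,z)=f(w,z)-f(w_*,z)-\langle g_*(z),w-w_*\rangle\ge0.$$
Let $D(w)$ be its mean and $\hat D(w)$ its average over part three. Let $\xi$ be the average of $g_*-\mathrm Eg_*$ over part three. Then
$$\mathcal E(w)=D(w)+\Gamma(w),\qquad\hat{\mathcal E}(w):=\hat\phi(w)-\hat\phi(w_*)=\hat D(w)+\Gamma(w)+\langle\xi,w-w_*\rangle.\tag{6}$$

If $\hat Y$ is the average of $M$ independent copies of $Y\in[0,U]$, then each of
$$\mathrm EY\le2\hat Y+2U\tau/M,\qquad\hat Y\le2\,\mathrm EY+U\tau/M\tag{7}$$
holds with probability at least $1-e^{-\tau}$. This follows from Markov's inequality and the bounds $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$.

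**Lemma 7.** *Condition on parts one and two, and suppose $\|\bar w-w_*\|\le r$. Then all candidates lie within $9r$ of $w_*$. With probability at least $1-e^{-\ell}$, for every $\sigma$ and every $w\in\mathcal A_\sigma$,*
$$D(w)\le8\hat D(w)+C\varepsilon\Pi_\sigma.$$

*Proof.* Write $R_k=2^{-k}r$ for all $k$. The descendants of a node of depth $k$, and the candidates attached to them, are within $\sum_{i\ge k}4R_i=8R_k$ of that node. So all nodes and candidates lie in $\{w\in\mathcal W:\|w-w_*\|\le9r\}$. On this set, $D(\cdot,z)$ is $\Lambda$-Lipschitz with $\Lambda=\min\{2G,9Lr\}$, and it is at most $9\Lambda r$.

We chain from below, so that every increment is nonnegative. Delete the nodes whose subtree contains no terminal node. For each remaining node $y$, let $D_y(z)$ be the minimum of $D(y',z)$ over the terminal nodes $y'$ of its subtree. Put $Y_y=D_y-D_{\mathrm{parent}(y)}$, with $Y_y=D_y$ at the root.

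For $y$ of depth $k\ge1$, the subtree of its parent has diameter at most $32R_k$. Thus $0\le Y_y\le32\Lambda R_k$, and this also holds at the root. Along the path to a terminal node $y$, these increments sum to $D(y,\cdot)$.

Apply the first inequality of (7) to every $Y_y$, with $M=n\ell$ and
$$\tau=\log(\text{number of nodes of depth }k)+\ell+\sigma+k+1\le C\sigma\ell(k+1)^2.$$
Summed over all nodes of all trees, the failure probability is at most $e^{-\ell}$. Summing along a path gives, for each terminal $y$,
$$D(y)\le2\hat D(y)+C\Lambda r\frac\sigma n\sum_{k\ge0}2^{-k}(k+1)^2.$$
We also have $D(y)\le9\Lambda r$ and $\Lambda r\le9\varepsilon\min\{\kappa,\sqrt n\}$. Hence
$$D(y)\le2\hat D(y)+C\Lambda rp_\sigma\le2\hat D(y)+C\varepsilon\Pi_\sigma.\tag{8}$$
This settles Case I.

In Case II, let $w$ be a candidate within $R_m$ of a terminal node $y$. Under (S), the function $D(\cdot,z)$ is nonnegative and $L$-smooth on $\mathbb R^d$, so $\|\nabla D(y,z)\|^2\le2LD(y,z)$. Therefore
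$$D(w,z)\le D(y,z)+R_m\sqrt{2LD(y,z)}+\tfrac L2R_m^2\le2D(y,z)+LR_m^2.$$
With or without (S), $D(w,z)\le D(y,z)+2GR_m$. Since $R_m\le r\sqrt{p_\sigma}$, we get
$$D(w,z)\le2D(y,z)+2\varepsilon\Pi_\sigma.$$
The same holds with $w$ and $y$ exchanged. Use the first version in expectation, then (8), then the second version on part three. □

**Proof of Theorem 1 and Corollary 1.** Condition on the events of Lemmas 2 and 6. The points $\bar w$ and $w^\circ$ do not depend on part three.

We have $\mathrm E\|\xi\|\le G/\sqrt{n\ell}$, and changing one example changes $\|\xi\|$ by at most $2G/(n\ell)$. By McDiarmid's inequality, $\|\xi\|\le3G/\sqrt n$ except with probability $e^{-\ell}$. Then $|\langle\xi,w-w_*\rangle|\le27\varepsilon$ for all candidates, and $\hat{\mathcal E}(\bar w)\ge-3\varepsilon$ by (6).

Apply the second inequality of (7) to $D(\bar w,\cdot)$ and $D(w^\circ,\cdot)$, with $U=18Gr$ and $\tau=\ell$. Together with (6), it gives
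$$\hat{\mathcal E}(w)\le2\mathcal E(w)+45\varepsilon\qquad\text{for }w\in\{\bar w,w^\circ\}.$$
Including the event of Lemma 7, the total failure probability is at most $7e^{-\ell}\le\delta$.

*Sparsity.* We have $\hat\phi(w^\circ)-\hat\phi(\bar w)\le28\varepsilon\Pi_s+48\varepsilon$, so $w^\circ$ passes at level $s$. The selected level $\hat\sigma$ is therefore at most $s$. If $w_*\ne0$, this gives $\|\widetilde w\|_0\le\|w_*\|_0$. If $w_*=0$, then $\hat\sigma=1$ and $w^\circ=0$, so step 5 returns $0$.

*Accuracy.* Since $\hat{\mathcal E}(\bar w)\le46\varepsilon$, any $w$ that passes at level $\sigma$ has $\hat{\mathcal E}(w)\le96\varepsilon(1+\Pi_\sigma)$. By Lemma 7, (6) and $\Gamma\ge0$,
$$\mathcal E(w)\le8\big(\hat{\mathcal E}(w)+27\varepsilon\big)+C\varepsilon\Pi_\sigma\le C\varepsilon(1+\Pi_\sigma).$$
Theorem 1 follows from $\Pi_{\hat\sigma}\le\Pi_s$ and $\varepsilon\le CG^2\log(1/\delta)/(\lambda T)$.

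In Corollary 1, the output is either $\bar w$ or a candidate that passes at a level with $\Pi_\sigma\le1$. Its error is thus $\mathcal O(\varepsilon)$. Each of the stated conditions implies $\Pi_s\le1$, and then the sparsity argument applies unchanged. □

**TABLE 1. Bounds for Fixed $\delta$ and $s\le T$, in Units of $G^2/\lambda$**

| Method | Conditions | Order of the error | Sparsity guarantee |
|---|---|---|---|
| OptimalSL [1] | (S) | $(\log\log T+\lambda)/T$ | none |
| Suffix averaging [4] | $\phi$ is $G$-Lipschitz | $1/T$ | none |
| Theorem 1 | (S) | $1/T+\kappa s/T^2$ | at most $s$ |
| Theorem 1 | (M) | $1/T+s/T^{3/2}$ | at most $s$ |
| Theorem 1 | neither | $\sqrt s/T$ | at most $s$ |

## 5 Lower Bounds

### 5.1 The Statistical Lower Bound

**Theorem 2.** *Let $G,\lambda>0$ and $L\in[2\lambda,\infty]$. Let $s,T,\rho\ge1$ be integers, and put $p=\min\{1,s/T\}$. For every randomized algorithm that uses $T$ examples and returns $\widetilde w\in\mathcal W$, there is an instance with these parameters, with $\|w_*\|_0=s$ and $\Psi=\beta\|\cdot\|_1$, $\beta>0$, on which the following holds. With probability at least $1/2$, either $\|\widetilde w\|_0>\rho s$ or*
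$$\mathcal E(\widetilde w)\ge c_\rho\frac{G^2}{\lambda T}(1+\Pi),$$
*where $c_\rho>0$ depends only on $\rho$. One may take*

*(a) $\Pi=p\min\{\kappa,\sqrt T\}$, with $\mathcal W$ a centered Euclidean ball;*

*(b) $\Pi=\min\{\kappa p,\sqrt{Tp}\}$, with $\mathcal W$ a general convex set.*

Each loss in the proof is itself $\lambda$-strongly convex, as assumed in [1].

*Proof.* For $t\ge0$, let $h(t)=\min_{x\ge0}\{\frac G4x+\frac{L-\lambda}2(t-x)^2\}$, with $h(t)=Gt/4$ if $L=\infty$. This function is nondecreasing and satisfies
$$h(t)\ge\tfrac18\min\{Lt^2,Gt\}.\tag{9}$$
For a closed convex set $V$, the function $h(\operatorname{dist}(\cdot,V))$ is convex and $G/4$-Lipschitz. For finite $L$ it is a Moreau envelope of $\frac G4\operatorname{dist}(\cdot,V)$, so it is $(L-\lambda)$-smooth.

**(a) The instances.** Put $q=64\rho$, $\alpha=4/q$ and $d=qs$, and split the coordinates into $s$ blocks of size $q$. A *word* has one entry $s^{-1/2}$ in each block and zeros elsewhere. Extend $q$ mutually orthogonal words to a maximal family $\mathcal C$ with pairwise inner products at most $\alpha$.

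A random word agrees with a fixed word in $\mathrm{Bin}(s,1/q)$ blocks. By Chernoff's bound, their inner product exceeds $\alpha$ with probability at most $(e^3/4^4)^{s/q}\le e^{-2s/q}$. Maximality now gives
$$\log|\mathcal C|\ge\max\{2s/q,\log64\}.$$

Let $\mathcal W$ have radius $G/(4\lambda)$, and set
$$\beta=\frac G{4\sqrt d},\qquad a=\frac G{8q\lambda\sqrt T},\qquad\nu=\frac p{8q}.$$
For $v\in\mathcal C$, an example from $P_v$ is an independent pair $(X,Z)$. The vector $X\in\{\pm\beta\}^d$ has independent entries and mean $\lambda av$. The set $Z\subseteq\mathcal C$ contains $v$ and omits each other word independently with probability $\nu$. Define
$$f(w,(X,Z))=\tfrac\lambda2\|w\|^2-\langle X+\beta\mathbf 1,w\rangle+h\big(\operatorname{dist}(w,a\operatorname{conv}Z)\big).$$
Its subgradients on $\mathcal W$ have norm at most $G$. Up to a constant, $\phi(w)$ equals
$$\tfrac\lambda2\|w-av\|^2+\beta\big(\|w\|_1-\langle\mathbf 1,w\rangle\big)+\mathrm E\,h\big(\operatorname{dist}(w,a\operatorname{conv}Z)\big).$$
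All three terms are nonnegative and vanish at $av$, so $w_*=av$.

*The word cannot be identified.* Let $P_0$ use unbiased signs and omit every word independently with probability $\nu$. Then
$$T\,\mathrm{KL}(P_v\|P_0)\le T\Big(\frac{\lambda^2a^2}{\beta^2}+\log\frac1{1-\nu}\Big)\le\frac s{2q}\le\frac14\log|\mathcal C|.$$
By Fano's inequality, any estimate of a uniformly random $v$ is correct with probability at most $\frac14+\frac{\log2}{\log64}<\frac12$.

Put $y=\widetilde w/a$, and let $\hat v$ maximize $\langle v',y\rangle$ over $v'\in\mathcal C$. For some $v$, we have $\hat v\ne v$ with probability at least $1/2$. On that event $\|y-v\|\ge\frac12\|\hat v-v\|\ge\frac12$, because $\hat v$ is a member of $\mathcal C$ nearest to $y$.

*A sparse output is penalized.* We claim that $\|y\|_0\le\rho s$ implies $\operatorname{dist}(y,\operatorname{conv}(\mathcal C\setminus\{\hat v\}))\ge\alpha$. Suppose instead that $x$ lies in this hull and $\|x-y\|<\alpha$. For every $v'\in\mathcal C$,
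$$\langle v',x\rangle<\langle\hat v,y\rangle+\alpha<\langle\hat v,x\rangle+2\alpha\le3\alpha.$$
Since $x$ is a convex combination of such $v'$, we get $\|x\|^2<3\alpha$. Splitting $x$ between $\operatorname{supp}y$ and its complement gives
$$\sqrt s=\|x\|_1<\sqrt{3\alpha\rho s}+\alpha\sqrt d\le\Big(\frac{\sqrt3}4+\frac12\Big)\sqrt s,$$
a contradiction.

When $\hat v\ne v$, a fresh $Z$ omits $\hat v$ with probability $\nu$. A $\rho s$-sparse output then has $\mathcal E(\widetilde w)\ge\lambda a^2/8+\nu h(\alpha a)$. By (9), this proves (a).

**(b)** Part (a) supplies the term $1$, and it supplies the whole bound when $s\ge T$. It remains to obtain the term $\Pi$ for $s<T$.

Use $s$ blocks of size $q=2^{T+5}$, and put $a=G/(128\lambda T)$. Let $\mathcal W$ consist of the nonnegative vectors whose entries sum to $a$ in each block. Then $\Psi$ is constant on $\mathcal W$.

Draw $v$ uniformly from $\{1,\dots,q\}^s$. For each $i$, let $X=\frac G4e_{i,v_i}$ with probability $1/(32T)$. With the remaining probability, let $X=0$. Independently, let $Z$ omit all pairs $(i,v_i)$ and contain each other pair independently with probability $1/2$. Writing $w_Z$ for the restriction of $w$ to $Z$, set
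$$f(w,(X,Z))=\tfrac\lambda2\|w\|^2-\langle X,w\rangle+h(\|w_Z\|).$$
The assumptions hold, $w_*=a\sum_ie_{i,v_i}$, and $\mathcal E(w)\ge\mathrm E\,h(\|w_Z\|)$.

Let $j_i$ be the position of a largest entry in block $i$ of $\widetilde w$. Some observed $X$ lies in block $i$ with probability at most $1/32$. Condition on the contrary, and compare with the law in which $Z$ also contains $(i,v_i)$ with probability $1/2$. Under that law the data are independent of $v_i$, and the likelihood ratio is at most $2^T$. Hence
$$\Pr(j_i=v_i)\le\frac1{32}+\frac{2^T}q=\frac1{16}.$$
By Markov's inequality and averaging, there is a $v$ for which fewer than $s/4$ blocks have $j_i=v_i$, with probability at least $3/4$.

If $\|\widetilde w\|_0\le\rho s$, at least $s/2$ blocks have at most $2\rho$ nonzero entries. So at least $s/4$ entries outside $\operatorname{supp}w_*$ have size at least $a/(2\rho)$. A fresh $Z$ contains at least half of them with probability at least $1/2$. Thus $\mathcal E(\widetilde w)\ge\frac12h(a\sqrt s/(6\rho))$, and (9) proves (b). □

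### 5.2 The Computational Lower Bound

Algorithm 1 enumerates scripts and, in Case II, supports. The next result, which adapts Natarajan's reduction [22], shows that polynomial time is not to be expected.

**Proposition 1.** *If a randomized polynomial-time algorithm attains the guarantee of Theorem 1 with $\delta=1/4$ for $\ell_1$ regularization on the unit ball, then NP = RP.*

*Proof.* Take an instance of Exact Cover by 3-Sets with $3s$ elements, $d\ge s$ triples and incidence matrix $A$. Let $T=C^2d^8$ for a large integer $C$. Put $\beta=1/d$, $a=1/(10d^2\sqrt T)$ and $\Psi=\beta\|\cdot\|_1$. For $X\in\{\pm\beta\}^d$, let
$$f(w,X)=\tfrac12\|w\|^2-\langle X+\beta\mathbf 1,w\rangle+\beta\|Aw-a\mathbf 1\|_\infty.$$
The assumptions hold with $\lambda=1$ and $G=4$.

Suppose $x\in\{0,1\}^d$ is an exact cover, and let $X$ have independent entries with mean $ax$. Then $w_*=ax$. An $s$-sparse $w$ whose support is not an exact cover leaves an element uncovered, so $\mathcal E(w)\ge a/d$. For large $C$, this exceeds the bound $\mathcal O(\sqrt d/T)$ of Theorem 1. The support of the output is therefore an exact cover with probability at least $3/4$.

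The $T$ examples have divergence at most $Tsa^2d^2\le1/100$ from unbiased signs. By Pinsker's inequality, running the algorithm on unbiased signs finds an exact cover with probability above $1/2$. A proposed cover can be checked in polynomial time. □

## 6 Conclusion

At fixed confidence and for $\kappa\ge2$, requiring an output as sparse as the optimal solution multiplies the dimension-free minimax error of strongly convex SCO by $\Theta(1+\Pi_s)$, with $\Pi_s$ given by (3). For $\ell_1$ regularization on a ball, this factor is constant once $T\gtrsim s\min\{\kappa,s\}$. This settles the statistical side of the nonsmooth question raised in [1] for sparse vectors.

The conversion gives up the low computational cost of [1], as Proposition 1 shows it must in general unless NP = RP. We have not determined the sharp dependence of the price on $\delta$ or on a growing relaxation factor $\rho$, and we have not treated low rank matrices.
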